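# Generalized Adjustment with Several External Tables: A Complete Graphical Criterion for Raking

Claude

*Autonomous unpublished manuscript*

## Abstract

Correa, Tian, and Bareinboim characterized when covariate adjustment removes confounding and selection biases, given one selection variable and one unbiased joint table of covariates. We extend their theorem to any number of selection stages and any number of possibly overlapping tables, combined by raking. We give a necessary and sufficient graphical condition for the resulting formula, for arbitrary acyclic diagrams with latent variables, and an algorithm that tests it in polynomial time. The extension is strict: it recovers effects that no finite combination of sums, products, and quotients of the input probabilities can express.

## Introduction

An observational study can misrepresent a causal effect in two ways. Treatment and outcome may share causes, which produces *confounding bias*. Entry into the sample may depend on the variables under study, which produces *selection bias*. Correa, Tian, and Bareinboim (2018) determined exactly when adjustment corrects both, provided the population distribution of some covariates is known as a single joint table.

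External data often come in another form. A census may publish age by region and region by income, but not the three-way table. Selection may also occur in stages, such as contact, eligibility, and consent. The usual remedy is *raking*, which reweights the sample until it matches every published table (Deming and Stephan 1940). Two examples show that the single-table theory does not predict when this works.

**Example 1.** Let $A\to B$ and $X\to Y$, and let $A$ and $B$ both be parents of $X$ and of $Y$. Selection has two stages, $A\to S_1$ and $B\to S_2$. Only $P(a)$ and $P(b)$ are known. Neither table suffices alone, but raking to both recovers the effect.

**Example 2.** Let $S\leftarrow A_i\to B_i\to Y$ for $i=1,2$, and let $B_1\to X\to Y$. Adjustment for all four covariates is valid with the table $P(b_1,a_2)$, with the table $P(a_1,b_2)$, or with the full four-way table. Raking to the first two tables together is invalid.

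We settle the question for every diagram and every collection of covariate tables.

1. **(Graphical Characterization)** We give a necessary and sufficient condition for adjustment after raking. With one table and one selection variable it reduces to the main theorem of Correa, Tian, and Bareinboim (2018).
2. **(Algorithmic Characterization)** The condition asks for the existence of a system of sets. We find such a system, or show that none exists, in polynomial time.
3. **(Statistical Procedure)** We deduce that the usual raked weighting estimator is consistent whenever the condition holds.

The proofs are in the Appendix.

## Definitions and Related Work

We use structural causal models (Pearl 2000). A diagram $G$ is a directed acyclic graph in which latent confounders are drawn as vertices. It contains binary selection variables $\mathbf S=\{S_1,\dots,S_m\}$, which have no children. A unit is sampled when all of them equal 1, written $\mathbf S=1$.

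The treatments $\mathbf X$, outcomes $\mathbf Y$, and covariates $\mathbf Z$ are disjoint sets of observed variables. Observed variables have finite domains of unrestricted size. We consider models with $P(\mathbf x,\mathbf z,\mathbf S=1)>0$ for all $\mathbf x,\mathbf z$. A model compatible with a subgraph of $G$ is also compatible with $G$.

We use the walk form of d-separation (Shachter 1998). A walk may repeat vertices and may have length zero. It is *open given* $\mathbf B$ if its colliders lie in $\mathbf B$ and all its other positions, including the endpoints, lie outside $\mathbf B$. We write $(\mathbf A\perp\!\!\!\perp\mathbf C\mid\mathbf B)$ if no open walk joins $\mathbf A$ to $\mathbf C$. The three sets may overlap.

### Adjustment with One External Table

A directed path from $\mathbf X$ to $\mathbf Y$ is a *proper causal path* if only its first vertex is in $\mathbf X$. Let $Pcp$ be the set of vertices outside $\mathbf X$ on such paths, and let $Dpcp$ consist of $Pcp$ and its descendants. The *proper backdoor graph* $G^{pbd}$ is $G$ without the edges from $\mathbf X$ to $Pcp$. These notions underlie the complete criteria for confounding alone (Shpitser, VanderWeele, and Robins 2010; van der Zander, Liśkiewicz, and Textor 2014).

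For one selection variable and one table $\mathbf T\subseteq\mathbf Z$, Correa, Tian, and Bareinboim (2018, Theorem 1 and Definition 9) proved that

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\setminus\mathbf t\mid\mathbf t,S{=}1)\,P(\mathbf t)\tag{1}$$

holds in every model if and only if $\mathbf Z\cap Dpcp=\emptyset$ and both $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z,S)$ and $(S\perp\!\!\!\perp\mathbf Y\mid\mathbf T)$ hold in $G^{pbd}$. They call this criterion GACT3.

Forré and Mooij (2019) extended its sufficiency to cyclic models. Saadati and Tian (2019) gave complete adjustment criteria for missing data. Identification algorithms that go beyond adjustment were developed by Correa, Tian, and Bareinboim (2019), by Tikka, Hyttinen, and Karvanen (2021), and, for ancestral graphs, by Chen and Mooij (2026). These results do not address raking.

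### Raking

Let $\mathcal T=(\mathbf T_1,\dots,\mathbf T_k)$, with $k\ge1$, be subsets of $\mathbf Z$. We call them *tables* and assume that each $P(\mathbf t_i)$ is known.

**Definition 1 (Raked Distribution).** *The raked distribution is the unique distribution*
$$Q(\mathbf v)=P(\mathbf v\mid\mathbf S{=}1)\prod_{i=1}^k w_i(\mathbf t_i),\qquad w_i>0,$$
*such that $Q(\mathbf t_i)=P(\mathbf t_i)$ for every $i$.*

It is the limit of iterative proportional fitting (Csiszár 1975). Raking is known to be justified when the selection probability is a product of functions of the tables (Little and Wu 1991). It is also justified when selection is ignorable given the table variables and the outcome regression is additive over the tables (see Zhao and Percival 2017). Hirano et al. (2001) and Sadinle and Reiter (2019) use margins to identify additive nonresponse models. These are sufficient conditions on functional form. We know of no earlier necessary and sufficient graphical condition.

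## Generalized Adjustment with Several External Tables

**Definition 2 (Adjustment Family).** *$(\mathbf Z,\mathcal T)$ is an adjustment family for $\mathbf X,\mathbf Y$ in $G$ if every model compatible with $G$ satisfies*
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,\mathbf S{=}1)\,Q(\mathbf z).\tag{2}$$

For $k=m=1$, formula (2) is formula (1).

**Definition 3 (Blocks and Screening).** *A block system is a collection of subsets of $\mathbf S\cup\mathbf T_1\cup\dots\cup\mathbf T_k$, called blocks. Each block contains a selection variable, and each selection variable lies in exactly one block. Blocks may share covariates.*

*The system screens a set $\mathbf C$ if its blocks can be ordered $\mathbf K_1,\dots,\mathbf K_p$ so that, for each $j$, some table $\mathbf T$ satisfies*
$$\big(\mathbf K_j\perp\!\!\!\perp \mathbf C\cup\mathbf K_{j+1}\cup\dots\cup\mathbf K_p\;\big|\;\mathbf K_j\cap\mathbf T\big).\tag{3}$$
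*The order and the tables used may depend on $\mathbf C$.*

**Definition 4 (Raking Adjustment Criterion).** *$(\mathbf Z,\mathcal T)$ is admissible for $\mathbf X,\mathbf Y$ in $G$ if:*

*(a) $\mathbf Z\cap Dpcp=\emptyset$;*

*(b) $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z\cup\mathbf S)$ in $G^{pbd}$;*

*(c) in $G^{pbd}$, one block system screens each of $\mathbf T_1,\dots,\mathbf T_k$ and $\mathbf Y$.*

A block collects some selection stages and the covariates whose weights respond to them. Condition (3) says that what remains of the problem sees the block only through a margin that has been corrected. The tables must be screened too, since a table that is left unbalanced would change the weights again.

**Theorem 1 (Admissible Families are Adjustment Families).** *$(\mathbf Z,\mathcal T)$ is an adjustment family for $\mathbf X,\mathbf Y$ in $G$ if and only if it is admissible.*

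The core of the proof is the following statement, which involves no treatment and also applies to descriptive surveys.

**Theorem 2 (Margins Recovered by Raking).** *Let $H$ be a diagram and $\mathbf Y$ any set of non-selection variables. Then $Q(\mathbf y)=P(\mathbf y)$ in every model compatible with $H$ with $P(\mathbf z,\mathbf S=1)>0$ if and only if one block system screens every table and $\mathbf Y$ in $H$. If no such system exists, there is a counterexample with a strictly positive joint distribution.*

In Example 1, the blocks $\{S_1,A\}$ and $\{S_2,B\}$ satisfy (c). Now add covariates $E,W$ with $B\to E\to Y$ and $E\to W$, a stage $S_3$ with parents $E,W$, and the tables $\{E\},\{W\}$. Adding the block $\{S_3,E,W\}$ shows that (2) is still valid. Here selection need not be multiplicative over the tables, and the outcome need not be additive.

In Example 2 there is only one block. To screen $\{B_1,A_2\}$, the separator in (3) must contain $A_2$. It therefore lies in $\{B_1,A_2\}$ and must also contain $B_1$. By symmetry, the block contains $B_2$ as well. Both $B_1$ and $B_2$ are adjacent to $Y$ and no table contains both, so (c) fails.

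**Proposition 1 (One Selection Variable).** *Let $m=1$. If $k=1$, Definition 4 is equivalent to GACT3. For any $k$, if $(\mathbf Z,\mathcal T)$ is admissible, then GACT3 holds for $\mathbf Z$ and some subset of one table.*

Thus, with one selection variable, combining tables can do harm but recovers nothing new. With two, the situation changes.

**Proposition 2 (Strictness).** *In Example 1, no expression formed from the entries of $P(\mathbf v\mid\mathbf S=1)$, $P(a)$, and $P(b)$ by finitely many sums, differences, products, and quotients equals $P(y\mid do(x))$ in every binary model.*

In particular, no algorithm that returns a do-calculus formula in these inputs can recover this effect.

## Finding Block Systems

There can be exponentially many block systems. We start with singleton blocks and enlarge them using linear algebra over $\mathbb F_2$. Define the *scope* of a block by
$$F(\mathbf K)=(\mathbf K\setminus\mathbf S)\cup Pa(\mathbf K\cap\mathbf S).$$

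Let $\mathbf C$ contain no selection variable. A nonempty set $J$ of block indices is *stuck for* $\mathbf C$ if, for every $j\in J$ and every table $\mathbf T$, some walk from $\mathbf K_j$ to $\mathbf C\cup\bigcup_{j'\in J\setminus\{j\}}\mathbf K_{j'}$ is open given $\mathbf K_j\cap\mathbf T$.

**Definition 5 (Walk System).** *Let $J$ be stuck for $\mathbf C$. The walk system $D(\mathbf C,J)$ is a finite set of elements, called sources and links. Each element $a$ carries a vector $\lambda(a)$ over $\mathbb F_2$, its charge. There is one source $s_j$ for each $j\in J$, initially with charge zero.*

*For each pair $(j,\mathbf T)$, choose a shortest open walk as above. Delete any endpoint that is a selection variable, and call the result $U_0,\dots,U_n$. Introduce new basis vectors $e_0,\dots,e_n$, with $e_i$ located at $U_i$, and do the following.*

1. *For each position $i$ that has an incoming walk edge, create a link with head $U_i$. Its charge is $e_i$ plus the vectors of the neighboring positions that point to $i$.*
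2. *Add $e_0$ and the vectors of all collider positions to $\lambda(s_j)$.*
3. *If the original walk did not end in $\mathbf C$, choose $j'\in J\setminus\{j\}$ whose block contains its endpoint, and add $e_n$ to $\lambda(s_{j'})$.*

For a set $\gamma$ of elements, put $\lambda(\gamma)=\sum_{a\in\gamma}\lambda(a)$. The *support* of $\gamma$ is the set of vertices at which $\lambda(\gamma)$ has a nonzero component. A table *covers* $\gamma$ if it contains this support, and $\gamma$ is *covered* if some table covers it.

**Algorithm 1.** FindBlocks$(H,\mathcal T,\mathbf Y)$

1. Start with the blocks $\{S_1\},\dots,\{S_m\}$.
2. For each $\mathbf C\in\{\mathbf T_1,\dots,\mathbf T_k,\mathbf Y\}$, list all blocks. Repeatedly strike out a block $\mathbf K$ if, for some table $\mathbf T$, the set $\mathbf K\cap\mathbf T$ separates $\mathbf K$ from $\mathbf C$ and the other blocks still listed.
3. If every list becomes empty, return the block system.
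4. Otherwise, the remainder $J$ of some list is stuck for its set $\mathbf C$. Build $D(\mathbf C,J)$.
5. If no covered subset of $D(\mathbf C,J)$ contains a source, return $\bot$.
6. Otherwise, let $\Gamma$ be inclusion-minimal among the covered subsets that contain a source. Replace the blocks whose sources lie in $\Gamma$ by one block, their union together with the support of $\Gamma$. Go to step 2.

**Theorem 3 (Correctness and Complexity).** *FindBlocks runs in time polynomial in the size of $H$ and $\mathcal T$. It returns a block system that screens every table and $\mathbf Y$ if one exists, and $\bot$ otherwise. Hence admissibility can be decided in polynomial time.*

## Inverse Probability Weighting Estimation

Suppose that the tables are known and that we have $n$ independent selected observations. Let $\hat w_i$ be the weights obtained by raking the empirical distribution $\hat P$, and put
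$$\hat{\boldsymbol\mu}=\frac1n\sum_{l=1}^n\frac{I_{\mathbf X_l=\mathbf x}\,\mathbf Y_l}{\hat P(\mathbf x\mid\mathbf Z_l,\mathbf S{=}1)}\prod_{i=1}^k\hat w_i(\mathbf T_{i,l}).$$

**Corollary 4.** *If $(\mathbf Z,\mathcal T)$ is admissible, then $\hat{\boldsymbol\mu}\to E[\mathbf Y\mid do(\mathbf x)]$ almost surely.*

## Conclusions

Adjustment after raking is valid exactly when the confounding conditions (a) and (b) hold and one block system screens the tables and the outcome. This can be tested in polynomial time.

Like the theorem it extends, Theorem 1 characterizes a formula, so an effect may be recoverable by other means when the criterion fails. Our counterexamples may use large domains, and we do not claim necessity when the domain sizes are fixed in advance.

## Appendix

Sufficiency is a collapsibility argument in the spirit of Asmussen and Edwards (1983). For necessity we exhibit a nonzero Taylor coefficient of the bias. We use parity models, as is common in completeness proofs (Shpitser and Pearl 2006), and a recursion of the same form as the counterterm recursion in renormalization (Zimmermann 1969). The main step is Lemma 5, which transfers a counterexample from enlarged blocks back to the original ones.

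### Claims and Lemmas

Fix a diagram $H$, and let $\mathbf N$ be its non-selection vertices. Let $\mathcal H$ be the space of functions of the form $\sum_i f_i(\mathbf t_i)$. The first lemma is standard.

**Lemma 1.** *If $P(\mathbf z,\mathbf S=1)>0$ for all $\mathbf z$, the raked distribution exists and is unique. The function $\log\prod_i w_i$ is analytic in $P(\mathbf z)$ and $P(\mathbf z\mid\mathbf S=1)$.*

*Proof.* On $\mathcal H$, the function
$$f\mapsto\sum_{\mathbf z}\big[P(\mathbf z\mid\mathbf S{=}1)e^{f(\mathbf z)}-P(\mathbf z)f(\mathbf z)\big]$$
is coercive and has a positive definite Hessian. Its stationarity equations are the margin constraints. So they have a unique solution, which is analytic by the implicit function theorem. ∎

**Lemma 2.** *If a block system screens every table, then $Q(\mathbf c)=P(\mathbf c)$ for every set $\mathbf C\subseteq\mathbf N$ that it screens.*

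*Proof.* For a block $\mathbf K$, let $\mathbf S_{\mathbf K}=\mathbf K\cap\mathbf S$. Rake $P(\mathbf z\mid\mathbf S_{\mathbf K}=1)$ to the population margins on the sets $\mathbf K\cap\mathbf T_i$, obtaining weights $w_{\mathbf K,i}$. Put
$$r_{\mathbf K}=\frac{I_{\mathbf S_{\mathbf K}=1}}{P(\mathbf S_{\mathbf K}=1)}\prod_i w_{\mathbf K,i}.$$
This is a function of $\mathbf K$, and $E[r_{\mathbf K}\mid\mathbf K\cap\mathbf T_i]=1$ for every $i$.

Let $\mathbf C$ be screened, and order the blocks as in (3). With $\mathbf T$ the table used for $\mathbf K_j$,
$$E[r_{\mathbf K_j}\mid \mathbf K_j\cap\mathbf T,\mathbf C,\mathbf K_{j+1},\dots,\mathbf K_p]=1.$$
Removing the factors in this order gives $E[\phi(\mathbf C)\prod_{\mathbf K}r_{\mathbf K}]=E[\phi(\mathbf C)]$ for all bounded $\phi$.

The distribution with density $\prod_{\mathbf K}r_{\mathbf K}$ relative to $P$ has the form required by Definition 1. It matches every table, because every table is screened. It is therefore $Q$, and the claim follows. ∎

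**Definition 6 (Scheme).** *A scheme $D$ consists of the following data.*

- *A finite-dimensional $\mathbb F_2$-space $\Lambda_V$ for each $V\in\mathbf N$.*
- *A finite set of elements, also denoted $D$, with charges $\lambda(a)\in\bigoplus_V\Lambda_V$. Each element is a source or a link. A link has a head $V$, and its support lies in $\{V\}\cup Pa(V)$.*
- *For each $V$, a real multilinear polynomial $p_V$ with constant term 1, in variables $\varepsilon_a$ indexed by the links with head $V$. Each nonconstant monomial $\varepsilon^\gamma=\prod_{a\in\gamma}\varepsilon_a$ occurring in $p_V$ satisfies $\lambda_V(\gamma)\neq0$.*

*Supports and covering are defined as for walk systems. Put $p=\prod_Vp_V$. The scheme is plain if $p=\prod_{\text{links }a}(1+\varepsilon_a)$.*

We compute in the algebra $\mathbb R[\varepsilon_a:a\in D]/(\varepsilon_a^2:a\in D)$ and write $f[\gamma]$ for the coefficient of $\varepsilon^\gamma$ in $f$. Let $\sigma$ be the sum of the source variables. There is a unique $\theta$, with nonzero coefficients only on nonempty covered sets, such that
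$$q=p\,\exp(\sigma+\theta)\quad\text{satisfies}\quad q[\gamma]=p[\gamma]\ \text{ for every covered }\gamma.\tag{4}$$
Indeed, $q[\gamma]-\theta[\gamma]$ depends only on the values $\theta[\beta]$ with $\beta\subsetneq\gamma$, so (4) is a recursion over subsets. It follows that *restricting* a scheme to some of its elements, by setting the other variables to zero, also restricts $\theta$ and $q$.

Define $\operatorname{val}(D)=q[D]$. A scheme is a *witness* for a block system if:

- it has a source, and the support of each source lies in the scope of some block;
- the support of the whole set $D$ lies in $\mathbf Y$;
- $\operatorname{val}(D)\ne0$.

**Lemma 3.** *A walk system $D(\mathbf C,J)$ defines a plain scheme with these properties:*

*(i) the support of $s_j$ lies in $F(\mathbf K_j)$;*

*(ii) the support of the whole system lies in $\mathbf C$;*

*(iii) if $s_j$ is the only source in $\gamma$, then for no table $\mathbf T$ does the support of $\gamma$ lie in $\mathbf K_j\cap\mathbf T$.*

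*Proof.* A selection variable cannot be interior to a chosen walk, since it would be a collider outside $\mathbf K_j\cap\mathbf T$. It cannot form a walk of length zero, since it lies in only one block and not in $\mathbf C$. No two selection variables are adjacent. So each trimmed walk is nonempty, lies in $\mathbf N$, and is still open. A deleted endpoint is replaced by one of its parents, and colliders lie in $\mathbf K_j\cap\mathbf T$. This gives (i).

The links with head $V$ have distinct basis vectors as their components at $V$. So the product of their factors $1+\varepsilon_a$ is an allowed polynomial $p_V$.

Consider a walk with $n\ge1$. Its links divide its edges into consecutive pieces, each a single edge or the two edges at a collider. The vector of an interior non-collider occurs in exactly two consecutive links. The vector of an endpoint or a collider occurs in exactly one. Hence the links, together with the contribution to $s_j$, sum to $e_n$. This is also true for $n=0$. The vector $e_n$ is cancelled by $s_{j'}$ unless the walk ends in $\mathbf C$, which proves (ii).

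For (iii), suppose that the support lies in $\mathbf K_j\cap\mathbf T$, and consider the walk for $(j,\mathbf T)$. Its endpoints and non-colliders are outside $\mathbf K_j\cap\mathbf T$, so their vectors must cancel in $\lambda(\gamma)$. If $n=0$, nothing in $\gamma$ cancels $e_0$. Otherwise, cancelling $e_0$ forces the first link into $\gamma$, and each link forces the next. Then nothing in $\gamma$ cancels $e_n$. ∎

**Lemma 4.** *If the system $\{S_1\},\dots,\{S_m\}$ has a witness, then $Q(\mathbf y)\ne P(\mathbf y)$ in some strictly positive model compatible with $H$.*

*Proof.* Let $V$ take values in the set of homomorphisms $\Lambda_V\to\{\pm1\}$. For a set $\gamma$ of elements, let $\chi_\gamma$ be the function $\prod_V v(\lambda_V(\gamma))$ of the values $v$. Under the uniform distribution, $\chi_\gamma$ belongs to $\mathcal H$ if $\gamma$ is covered and is orthogonal to $\mathcal H$ otherwise.

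For small real $\varepsilon_a$, write $\tilde p_V$ for $p_V$ evaluated at the arguments $\varepsilon_a\chi_{\{a\}}$. Assign each source to a selection variable whose parents contain its support, and set
$$P(v\mid pa(V))=\frac{\tilde p_V}{|\Lambda_V|},\qquad P(S{=}1\mid pa(S))=\frac12\prod_{a\text{ assigned to }S}(1+\varepsilon_a\chi_{\{a\}}).$$
The first expression sums to one over $v$, because each nonconstant monomial has nonzero charge at $V$. This defines a strictly positive model.

Relative to the uniform distribution on $\mathbf N$, the densities of $P$ and $Q$ are
$$\tilde p=\prod_V\tilde p_V,\qquad \tilde q=\tilde p\;e^{f}\prod_{\text{sources }a}(1+\varepsilon_a\chi_{\{a\}}).$$
Here $f\in\mathcal H$ is analytic in $\varepsilon$ by Lemma 1, $f=0$ at $\varepsilon=0$, and $\tilde q-\tilde p$ is orthogonal to $\mathcal H$.

We claim that the Taylor coefficient $f_\gamma$ of $\varepsilon^\gamma$ in $f$ is $\theta[\gamma]\chi_\gamma$. Assume this for the proper subsets of $\gamma$. The coefficient of $\varepsilon^\gamma$ in $\tilde q-\tilde p$ is then
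$$(f_\gamma-\theta[\gamma]\chi_\gamma)+(q[\gamma]-p[\gamma])\chi_\gamma .$$
The first term belongs to $\mathcal H$. The second is orthogonal to $\mathcal H$ by (4), and so is the sum. Hence the first term is zero, proving the claim.

Since $D$ has a source, $p[D]=0$. The coefficient of $\varepsilon^D$ in $E_Q[\chi_D]-E_P[\chi_D]$ is therefore $\operatorname{val}(D)\ne0$. As $\chi_D$ is a function of $\mathbf Y$, the two distributions of $\mathbf Y$ differ for some small $\varepsilon$. ∎

**Lemma 5 (Replacement).** *If the block system after step 6 of Algorithm 1 has a witness, then so does the system before that step.*

*Proof.* Regard the minimal set $\Gamma$ as a plain scheme, with spaces $\Lambda_V^\Gamma$. Let $c$ be its total charge, $\mathbf B$ its support, and $I$ the set of indices of its sources. Write $F_j=F(\mathbf K_j)$. The new block has scope $\mathbf B\cup\bigcup_{j\in I}F_j$. By minimality,
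$$\Gamma\text{ is the only covered subset of }\Gamma\text{ that contains a source.}\tag{5}$$

Let $D$ be a witness for the new system. Suppose that it has a source $a_*$ whose support lies in no old scope, and put $D_0=D\setminus\{a_*\}$. We construct two schemes $D^{s}$ and $D^{m}$. Each has the same total support as $D$, and each replaces $a_*$ by links and by sources supported in old scopes. We then show that
$$\operatorname{val}(D^{s})=\operatorname{val}(D^{m})-\operatorname{val}(D).\tag{6}$$
One of the two therefore has nonzero value. Induction on the number of sources such as $a_*$ proves the lemma.

*Step 1: construction.* Let $\ell=\lambda(a_*)$. Write the part of $\ell$ outside $\mathbf B$ as $\sum_{j\in I}\ell^j$, with $\ell^j$ supported in $F_j$.

The elements of $D^s$ are those of $D_0$ and of two copies $\Gamma_1,\Gamma_2$ of $\Gamma$. The space at $V$ is $\Lambda_V\oplus\Lambda^\Gamma_V\oplus\Lambda^\Gamma_V$, taken modulo the vector $(\ell_V,c_V,c_V)$ when $V\in\mathbf B$. The three groups of elements keep their charges in their own summands, except that $\ell^j$ is added to source $j$ of $\Gamma_2$. Thus $\Gamma_1\cup\Gamma_2$ has total charge $\ell$. Since $c_V\neq0$ on $\mathbf B$, the sum of the first summand and either one of the others embeds in the quotient.

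The polynomial at $V$ is the product of the three original polynomials, after deleting each nonconstant monomial whose charge at $V$ has become zero. Before taking the quotient, such a monomial had nonzero charge at $V$, which must have been $(\ell_V,c_V,c_V)$. So every deleted monomial involves both $\Gamma_1$ and $\Gamma_2$.

Obtain $D^m$ from $D^s$ by merging the two copies of source $j$ into one source with the sum of their charges, for each $j\in I$. In both schemes, the new sources with index $j$ are supported in $F_j$.

Let $h_j$ and $g_j$ be the variables of source $j$ in $\Gamma_1$ and $\Gamma_2$, respectively. Put $h=\prod_j h_j$ and $g=\prod_j g_j$. From now on, $p,\theta,q$ refer to $D^s$. A subscript $0$ refers to $D_0$ and a superscript $m$ to $D^m$.

*Step 2: the covered sets.* Split $\gamma\subseteq D^s$ into its parts $\gamma_0,\gamma_1,\gamma_2$, and regard $\gamma_1,\gamma_2$ as subsets of $\Gamma$. The map $(x,y,z)\mapsto y+z$ is well defined on each quotient. Therefore
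$$\text{if a table covers }\gamma,\text{ it covers }\gamma_1\triangle\gamma_2\text{ in }\Gamma.\tag{7}$$

Call $\gamma$ *paired* if $\gamma_1$ and $\gamma_2$ contain the same sources. Suppose that $\mathbf T$ covers an unpaired set $\gamma$. By (5) and (7), $\gamma_1\triangle\gamma_2=\Gamma$, and so $\mathbf B\subseteq\mathbf T$. No quotient was taken outside $\mathbf T$, so $\mathbf T$ covers $\gamma_1$ and $\gamma_2$ separately in $\Gamma$. By (5), the pair $(\gamma_1,\gamma_2)$ is $(\Gamma,\emptyset)$ or $(\emptyset,\Gamma)$.

*Step 3: restrictions.* By (5), the solution of (4) for $\Gamma$ alone is $-\varepsilon^\Gamma$. On $D_0\cup\Gamma_1$, the charges of the two parts lie in independent summands and $p$ factors. Both parts of a covered set are then covered, so the two separate solutions add. Thus $\theta$ restricts there to $\theta_0-\varepsilon^{\Gamma_1}$. The same reasoning shows that, for $i=1,2$, the restriction of $q$ to $D_0$ and the links of $\Gamma_i$ is
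$$q_0\prod_{\text{links }a\in\Gamma_i}(1+\varepsilon_a).\tag{8}$$

Together with Step 2, this gives
$$\theta=\theta'-\varepsilon^{\Gamma_1}+\eta,\qquad \eta=\sum_{\beta\subseteq D_0}\eta_\beta\,\varepsilon^\beta\varepsilon^{\Gamma_2},$$
where $\theta'$ involves only paired covered sets.

*Step 4: comparison with $D^m$.* The paired monomials span a subalgebra. We identify it with the algebra of $D^m$ by letting $h_jg_j$ stand for the merged source $j$. This identification preserves charges.

Let $\pi$ delete all unpaired monomials. Then $\pi(uf)=u\,\pi(f)$ whenever $u$ is in the subalgebra. Apply $\pi$ to
$$q=p\exp(\sigma_0+\theta')\,(1-\varepsilon^{\Gamma_1})(1+\eta)\prod_{j\in I}(1+h_j)(1+g_j).$$
The result is
$$\pi q=p\exp(\sigma_0+\theta')\Big[\prod_{j\in I}(1+h_jg_j)+\xi\Big],\qquad \xi=-\varepsilon^{\Gamma_1}g+\eta h-\eta\,\varepsilon^{\Gamma_1}.$$
Since $\xi$ is a multiple of $hg$, this equals $p\exp(\sigma^m+\theta'+\xi)$.

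Both $\pi q$ and $q^m$ agree with $p$ on covered sets. Modulo $hg$, the polynomial $\theta'$ therefore satisfies the recursion that defines $\theta^m$. Hence $\delta=\theta'-\theta^m$ is a multiple of $hg$. Let $\bar q$ be the common restriction of $q$ and $q^m$ obtained by removing all new sources. As $(hg)^2=0$,
$$\pi q-q^m=\bar q\,(\xi+\delta),\tag{9}$$
and this polynomial vanishes on covered sets.

Now let $\zeta$ be any multiple of $hg$. There is a unique polynomial $\delta_\zeta$, involving only covered sets, such that $\bar q(\zeta+\delta_\zeta)$ vanishes on covered sets. This is a triangular linear system, because $\bar q[\emptyset]=1$. If $\zeta$ is a monomial, solving the system by increasing subsets shows that $\delta_\zeta$ is a multiple of $\zeta$.

Let $L(\zeta)$ be the coefficient of the full set $D^s$ in $\bar q(\zeta+\delta_\zeta)$. The map $L$ is linear, and (9) gives
$$\operatorname{val}(D^s)-\operatorname{val}(D^m)=L(\xi).\tag{10}$$

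*Step 5: evaluation.* We claim that, for every $\beta\subseteq D_0$,
$$L(\varepsilon^\beta\varepsilon^{\Gamma_1}g)=L(\varepsilon^\beta\varepsilon^{\Gamma_1}\varepsilon^{\Gamma_2})=L(\varepsilon^\beta h\,\varepsilon^{\Gamma_2}).\tag{11}$$

Put $\zeta=\varepsilon^\beta\varepsilon^{\Gamma_1}g$. Write $\gamma^+=\gamma\cup\Gamma_1\cup\Gamma_2$, and extend $\varepsilon^\gamma\mapsto\varepsilon^{\gamma^+}$ linearly. Since $\zeta+\delta_\zeta$ is a multiple of $\zeta$, we may replace $\bar q$ in $\bar q(\zeta+\delta_\zeta)$ by (8) with $i=2$. Keeping only the monomials that contain $\Gamma_1\cup\Gamma_2$ leaves
$$q_0(\zeta^++\delta_\zeta^+)=\bar q(\zeta^++\delta_\zeta^+).$$
This polynomial still vanishes on covered sets, and its coefficient at $D^s$ is $L(\zeta)$.

It remains to check that $\delta_\zeta^+$ involves only covered sets. Let $\gamma$ occur in $\delta_\zeta$ and be covered by $\mathbf T$. Then $\gamma_1=\Gamma$, so $\mathbf T$ covers $\Gamma\setminus\gamma_2$ by (7). This set consists of links, so its copy in $\Gamma_2$ has zero charge outside $\mathbf T$. Hence $\mathbf T$ covers $\gamma^+$. By uniqueness, $L(\zeta)=L(\zeta^+)$. Exchanging the two copies gives the other equality in (11).

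By (11), the two terms of $\xi$ that contain $\eta$ cancel under $L$. Thus
$$L(\xi)=-L(\varepsilon^{\Gamma_1}\varepsilon^{\Gamma_2}).$$

Finally, the solution of (4) for the original scheme $D$ is $\theta_0+\delta_*$, where $\delta_*$ is a multiple of $\varepsilon_{a_*}$. The polynomial $q_0(\varepsilon_{a_*}+\delta_*)$ vanishes on covered sets and has coefficient $\operatorname{val}(D)$ at $D$. Substituting $\varepsilon^{\Gamma_1}\varepsilon^{\Gamma_2}$ for $\varepsilon_{a_*}$ preserves charges. Hence $L(\varepsilon^{\Gamma_1}\varepsilon^{\Gamma_2})=\operatorname{val}(D)$, and (10) becomes (6). ∎

### Proof of Theorems 2 and 3

*Termination.* If $\Gamma$ has several sources, step 6 merges blocks. If it has one, Lemma 3(iii) shows that its block gains a vertex. In both cases, the sum over $S\in\mathbf S$ of the size of the block containing $S$ increases. There are therefore at most $m(m+|\mathbf Z|)$ rounds.

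*Running time.* Separations and shortest open walks are found by breadth-first search over pairs consisting of a vertex and a direction of arrival. Each walk has linear length, and a walk system uses at most $mk$ walks.

For a given table and source, the existence of a subset that contains the source and is covered by the table is a linear feasibility problem over $\mathbb F_2$. This implements step 5. For step 6, pass through the elements once, deleting each one if the remainder still contains a covered set with a source. What is left is a minimal such set.

*Correctness.* If the algorithm returns a system, that system screens every table and $\mathbf Y$ by construction. By Lemma 2, the existence of any such system implies $Q(\mathbf y)=P(\mathbf y)$ in every model.

Suppose that the algorithm returns $\bot$. Then $\mathbf C=\mathbf Y$, since otherwise the whole walk system would be covered, by Lemma 3(ii). No covered set contains a source, so $\theta=0$ solves (4). Thus $q=\prod_a(1+\varepsilon_a)$, and the walk system has value 1. By Lemma 3, it is a witness for the current blocks.

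Apply Lemma 5 to the earlier rounds in reverse order. This gives a witness for the singleton blocks. Lemma 4 then gives a strictly positive model with $Q(\mathbf y)\ne P(\mathbf y)$. By Lemma 2, no suitable block system exists. This proves both theorems. ∎

### Proof of Theorem 1

**(If.)** We first show that $Dpcp$ is disjoint from $\mathbf X\cup\mathbf S$. Otherwise, follow a directed path from some $W\in Pcp$ to its first vertex $R\in\mathbf X\cup\mathbf S$. Join it to a directed path from $W$ to $\mathbf Y$ that avoids $\mathbf X$. This gives a walk from $R$ to $\mathbf Y$ in $G^{pbd}$. It has no colliders, no interior selection variables, and, by (a), no vertex in $\mathbf Z$. If $R\in\mathbf X$, it contradicts (b). If $R\in\mathbf S$, it contradicts (3) for the block containing $R$, with $\mathbf C=\mathbf Y$.

Fix a model $M$ and a value $\mathbf x$. Form $M'$ by substituting the constants $\mathbf x$ for the arguments $\mathbf X$ in the equations of the vertices in $Pcp$. Then $M'$ is compatible with $G^{pbd}$. Use the same exogenous variables for both models, and mark the distributions of $M'$ with a prime. Three facts hold.

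1. The variables $\mathbf X,\mathbf Z,\mathbf S$ agree in $M$ and $M'$, because they lie outside $Dpcp$. In particular, $Q'(\mathbf z)=Q(\mathbf z)$.
2. On the event $\mathbf X=\mathbf x$, all variables agree, by induction in topological order.
3. $P'(\mathbf y)=P(\mathbf y\mid do(\mathbf x))$. To see this, consider the vertices with a directed path to $\mathbf Y$ that avoids $\mathbf X$. This set contains all of its parents outside $\mathbf X$, and any member with a parent in $\mathbf X$ lies in $Pcp$. Its equations are therefore the same in $M'$ as under $do(\mathbf x)$.

Facts 1 and 2, followed by (b), give
$$P(\mathbf y\mid\mathbf x,\mathbf z,\mathbf S{=}1)=P'(\mathbf y\mid\mathbf x,\mathbf z,\mathbf S{=}1)=P'(\mathbf y\mid\mathbf z,\mathbf S{=}1).$$
So the right side of (2) is $Q'(\mathbf y)$. By (c) and Theorem 2, this equals $P'(\mathbf y)$, and fact 3 gives (2).

**(Only if.)** In the first two constructions, each non-selection variable consists of the bits placed at it. Variables that receive no bits are independent fair coins.

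*Suppose that (a) fails.* Choose a proper causal path from $X\in\mathbf X$ to $Y\in\mathbf Y$, a vertex $W\ne X$ on it, and a directed branch from $W$ to $\mathbf Z$. Place one bit at each position of the resulting tree. The bit at $X$ is fair. Every other bit copies its predecessor, with error probability $1/4$ on the causal path and $\rho>0$ on the branch. Intervening to change the bit at $X$ changes the distribution of the last bit of the causal path by a nonzero amount that does not depend on $\rho$.

If the causal path meets $\mathbf Z$, the conditional distribution of that last bit given $\mathbf x,\mathbf z$ does not depend on the bit at $X$. Otherwise, it depends only on the bit at $X$ and on the first branch bit stored in $\mathbf X\cup\mathbf Z$. As $\rho\to0$, this branch bit determines the bit at $W$, so the dependence on the bit at $X$ tends to zero uniformly in $\mathbf z$. In both cases, (2) fails for small $\rho$.

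*Suppose that (b) fails.* Take a walk in $G^{pbd}$ from $\mathbf X$ to $\mathbf Y$ that is open given $\mathbf Z\cup\mathbf S$. By shortening it, assume that it has no interior vertex in $\mathbf X\cup\mathbf Y$. Place a bit $b_i\in\{\pm1\}$ at each position $i=0,\dots,n$, with conditional probability
$$\tfrac12\Big(1+\tfrac14\,b_i\sum_{i'\to i}b_{i'}\Big),$$
where the sum runs over the neighboring positions that point to $i$. A selection variable on the walk equals 1 when all its bits are $+1$.

Conditioning on $\mathbf z$ and $\mathbf S=1$ fixes exactly the collider bits. The conditional table of $(b_0,b_n)$ is then proportional to a product of $2\times2$ matrices. An edge between non-colliders contributes determinant $1/4$. A collider contributes determinant $-1/16$, whichever value it takes. Hence
$$P(b_n{=}1\mid b_0{=}1,\mathbf z,\mathbf S{=}1)-P(b_n{=}1\mid b_0{=}{-1},\mathbf z,\mathbf S{=}1)$$
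is nonzero and has the same sign for all $\mathbf z$. The right side of (2) therefore depends on $\mathbf x$. The left side does not, because $G^{pbd}$ has no directed path from $\mathbf X$ to $\mathbf Y$.

*Suppose that (b) holds and (c) fails.* Theorem 2 gives a strictly positive model compatible with $G^{pbd}$ in which $Q(\mathbf y)\neq P(\mathbf y)$. In this model, the left side of (2) is $P(\mathbf y)$. By (b), the right side is $Q(\mathbf y)$. ∎

### Proofs of the Remaining Statements

*Proof of Proposition 1.* Let $k=1$. If $(S\perp\!\!\!\perp\mathbf Y\mid\mathbf T)$, the block $\{S\}\cup\mathbf T$ screens $\mathbf T$ and $\mathbf Y$. Conversely, suppose that $\{S\}\cup\mathbf B$ screens both, where $\mathbf B\subseteq\mathbf T$. Then $(S\perp\!\!\!\perp\mathbf T\cup\mathbf Y\mid\mathbf B)$, and weak union gives $(S\perp\!\!\!\perp\mathbf Y\mid\mathbf T)$.

For general $k$, screening $\mathbf Y$ with the single block $\mathbf K$ gives $(S\perp\!\!\!\perp\mathbf Y\mid\mathbf K\cap\mathbf T_i)$ for some $i$. ∎

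*Proof of Proposition 2.* Order the values of $(A,B)$ as $00,01,10,11$, and let $P(a,b)\propto(\sqrt2,1,1,\sqrt2)$. Each selection variable equals 1 with probability $1/\sqrt2$ when its parent is 0, and with probability $1/2$ otherwise. Let
$$P(X{=}1\mid a,b)=\frac{1+a+b}{4},\qquad P(Y{=}1\mid x,a,b)=\frac{1+x+I_{a=b}}{4}.$$
Then $P(a)=P(b)=1/2$ and $P(a,b\mid\mathbf S=1)=(2,1,1,1)/5$. Every input probability is rational, whereas
$$P(Y{=}1\mid do(X{=}0))=\frac{3-\sqrt2}{4}$$
is irrational. ∎

*Proof of Corollary 4.* Almost surely, every cell $(\mathbf x,\mathbf z)$ is eventually occupied. From then on,
$$\hat{\boldsymbol\mu}=\sum_{\mathbf z}\hat E[\mathbf Y\mid\mathbf x,\mathbf z,\mathbf S{=}1]\,\hat Q(\mathbf z),$$
where $\hat Q$ is the raked empirical distribution. The conclusion follows from the strong law of large numbers, Lemma 1, and Theorem 1. ∎
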